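# Causal-Flow Budget Pacing for Guaranteed Display Advertising under Arbitrary Distribution Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Guaranteed display (GD) campaigns must be delivered close to a schedule, and a publisher wants to give up as little performance as possible for this. We show that a polylogarithmic widening of the delivery tolerance makes up for not seeing future requests. Suppose that $T$ requests are independent, with known distributions that may change arbitrarily at every step. Take any clairvoyant rule that keeps each of $M$ campaigns within expected distance $\Delta_j$ of its schedule. We construct an online policy, causal-flow pacing (CFPacing), with exactly the same expected performance for every campaign and every additive metric. With high probability, it stays within $\Delta_j\,\mathrm{polylog}(MT)$ of the schedule at all times. The result follows from a cut characterization of smooth delivery, which we prove through a routing theorem for shrinking networks. It is specific to GD allocation: if an impression may count toward two campaigns, the necessary widening becomes $\Omega(\sqrt{M/\log M})$.

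## 1 Introduction

A GD contract promises an advertiser a number of impressions from a target audience. Advertisers also expect those impressions to be of good quality and to arrive steadily. Dai et al. (2023) treat smoothness as a metric in its own right. Their method, RCPacing, combines dual prices with probabilistic throttling to trade smoothness against performance on drifting traffic. Their analysis concerns $O(\sqrt T)$ regret under IID arrivals. It does not say what the best trade-off is, or how much of it an online policy can reach.

There are three main obstacles to answering this question:

- **Different campaigns.** Budgets, audiences and optimization goals vary, so no single reward function describes performance.
- **Distribution drift.** Audiences shift and campaigns start and stop. Traffic that could have corrected an error may never return.
- **Competition.** Correcting one campaign moves its error onto another. A clairvoyant can prepare a long chain of such corrections before the error occurs.

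We answer the question up to polylogarithmic factors for arbitrary known drift. Our contributions are as follows:

- We show that an online policy can match any smooth clairvoyant rule with **no loss in expected performance** and a polylogarithmically wider tolerance (Theorem 1). No density, non-degeneracy, surplus-supply or bounded-drift condition is needed.
- We give an explicit risk index that determines how smoothly an allocation plan can be delivered, with or without foresight (Theorem 2).
- We determine, up to polylogarithmic factors, the regret against smooth clairvoyants under hard budgets. We also give a polynomial-time implementation from samples.
- We prove that the main theorem fails by a polynomial factor when any one of its three assumptions is removed (Theorem 3).

## 2 Related Work

GD allocation is usually studied as online matching with terminal budgets. Dual mirror descent has regret $O(\sqrt T)$ under IID arrivals (Balseiro, Lu, and Mirrokni 2020). Similar rates hold for non-identical arrivals when distributions or samples are available (Jiang, Li, and Zhang 2020; Balseiro et al. 2023). Prophet inequalities lose a fraction $O(1/\sqrt B)$ for budgets of size $B$ (Alaei, Hajiaghayi, and Liaghat 2012). The benchmarks in these results need not be smooth.

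Other work controls delivery along the way. Bhalgat, Feldman, and Mirrokni (2012) obtain constant competitive ratios with smooth delivery constraints. Hssaine, Topaloglu, and van Ryzin (2024) penalize deviations from cumulative targets. Lyapunov methods bound the loss per step by a quantity inversely proportional to the permitted backlog (Neely 2010). Closest to our benchmark, Braverman et al. (2026) obtain regret $O(D\sqrt{\log F})$ with fractional allocations against $F$ experts that stay within $D$ of a schedule. Their inputs are adversarial, but a clairvoyant corresponds to exponentially many experts. To our knowledge, no earlier result gives zero loss with polylogarithmic widening under arbitrary drift.

A third direction is online balancing. Carpool algorithms and the self-balancing walk keep an integral allocation close to the *realized* fractional allocation (Ajtai et al. 1998; Alweiss, Liu, and Sawhney 2021). That allocation can itself wander $\sqrt T$ from the schedule. Our closest technical predecessor is Bansal and Feldheim (2022), sharpened by Okechukwu (2026). They use oblivious routing to bias two-choice allocation on a fixed regular graph, and we borrow the idea of turning flows into biases.

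We also use the minimax argument of Räcke (2008) and the region growing of Seymour (1995). Our clustering lemma is a variant of the decremental decompositions of Chechik and Zhang (2020) and Forster, Goranci, and Henzinger (2021). Simulating a clairvoyant on resampled inputs is standard in prophet inequalities (e.g., Ezra et al. 2020).

## 3 Preliminaries

### 3.1 Problem Formulation

Requests $S_1,\dots,S_T$ arrive in order. A request may contain eligibility information and any number of performance scores. A *rule* chooses $J_t\in\{0,1,\dots,M\}$, where $0$ means that no GD ad is shown. A *clairvoyant* rule may use all requests, while an *online* policy uses only $S_1,\dots,S_t$. Both may randomize.

Let $N_j(t)=|\{s\le t:J_s=j\}|$. Each campaign $j\in[M]$ has a deterministic schedule $b_j(t)$ and a tolerance $\Delta_j(t)\ge1$. A rule is **$\Delta$-smooth** if

$$\mathbb E\,|N_j(t)-b_j(t)|\le\Delta_j(t)\qquad\text{for all }j\in[M],\ t\le T.\tag{1}$$

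This includes every rule that always stays within the tolerances.

The **plan** of a rule is $g_t(j\mid S_t)=\Pr(J_t=j\mid S_t)$. Rules with the same plan have the same value of $\mathbb E\,\varphi(S_t,J_t)$ for every $t$ and every integrable $\varphi$. They therefore give each campaign the same expected clicks, conversions and audience mix in every period. They also respect the same targeting constraints almost surely.

### 3.2 Two-Candidate Throttling

On seeing $S_t$, draw two independent candidates $I_t,I'_t$ from $g_t(\cdot\mid S_t)$. A candidate can be obtained by resampling all other requests and running the clairvoyant rule. Define

$$c_t(i,j)=\Pr(I_t=i,\,I'_t=j),\qquad \rho_t(j)=\sum_i c_t(i,j),\qquad \mu_j(t)=\sum_{s\le t}\rho_s(j).$$

The matrix $c_t$ is symmetric, and $\mu_j(t)$ is the expected delivery under the plan.

Before the request arrives, the controller fixes *tilts* $\theta_t(i,j)=-\theta_t(j,i)\in[-1,1]$. It serves $I'_t$ with probability $(1+\theta_t(I_t,I'_t))/2$, and $I_t$ otherwise. When requests are independent, the law of $J_t$ given the past is

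$$\pi_t(j)=\rho_t(j)+\sum_i c_t(i,j)\,\theta_t(i,j)\ \le\ 2\rho_t(j).\tag{2}$$

Thus $c_t(i,j)\theta_t(i,j)$ is a flow of expected delivery from $i$ to $j$.

## 4 Motivation

### 4.1 Assumptions

- **Unit delivery.** Each impression counts once, toward at most one campaign.
- **Known independent arrivals.** The requests are independent, and their distributions are known in advance. The distributions need not be related to each other.
- **Nondecreasing tolerances.** Each $\Delta_j(t)$ is nondecreasing in $t$. Constant tolerances qualify, as do tolerances that grow with the cumulative schedule.

### 4.2 Risk Analysis

Because campaigns compete, risk has to be measured on sets of campaigns. Because traffic drifts, these sets must be allowed to change. A *group* is a sequence $A=(A_1,\dots,A_T)$ of subsets of $[M]$, with $A_{T+1}=\emptyset$. Its *noise*, *flexibility* and *slack* are

$$\nu(A)=\sum_t\rho_t(A_t)\bigl(1-\rho_t(A_t)\bigr),\qquad F(A)=\sum_t\sum_{i\in A_t,\ j\notin A_t}c_t(i,j),\qquad X(A)=\sum_t\sum_{j\in A_t\setminus A_{t+1}}\Delta_j(t).$$

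In $F(A)$, the index $j$ may be $0$. The noise is the variance of the group's delivery without control. The flexibility measures the traffic that throttling can move into or out of the group. The slack adds up the tolerances of members at the times they leave.

The **risk index** $r^*$ of a plan is the least $r\ge1$ such that

$$\nu(A)\le rX(A)\,\bigl(F(A)+rX(A)\bigr)\qquad\text{for every group }A.\tag{3}$$

- **Stable conditions.** Consider one campaign with IID traffic, $\Delta\equiv1$ and delivery rate $\rho\le1/2$. Suppose that it accepts requests above a score percentile with pass-through rate $p$. Its flexibility per step is $\rho(1-p)$, so $r^*$ is of order $1+\min\{(1-p)^{-1},\sqrt{\rho T}\}$. Throttling is what allows such a plan to be delivered smoothly.
- **Dynamic conditions.** The quantity $F(A)$ counts flexibility even when it comes before the noise. An online policy can correct an error only afterwards. The main difficulty is to show that (3) is nevertheless sufficient online.

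## 5 Causal-Flow Pacing Algorithm

Fix a failure probability $\delta\in(0,1/2]$ and any $r\ge1$ satisfying (3). For a sufficiently large absolute constant $C$, put

$$\Lambda=\ln\frac{8MT}{\delta},\qquad \lambda=C\Lambda^{7/2}\ln\Lambda,\qquad \Gamma=\tfrac32\lambda^2=O(\Lambda^7\ln^2\Lambda).$$

Let $D_j(t)=\min\{r\Delta_j(t),T\}$.

### 5.1 Delivery Network

The network has a root $o$ and a vertex $(j,t)$ for each $j\in[M]$ and $t\in[T]$. We identify $(0,t)$ and $(j,T+1)$ with $o$. The network $H_s$ describes what can still be done about an error observed at time $s$. Its vertex set $V_s$ consists of $o$ and all $(j,t)$ with $t\ge s$. It has two kinds of undirected edges:

- For $s\le t\le T$, a *storage edge* joins $(j,t)$ to $(j,t+1)$ and has capacity $3\lambda D_j(t)$.
- For $s<t\le T$ and $0\le i<j\le M$, a *control edge* joins $(i,t)$ to $(j,t)$ and has capacity $c_t(i,j)/\lambda$. It is omitted if $c_t(i,j)<1/(2TM^2)$.

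Flows are signed according to the orientations just listed. Write $u_e$ for the capacity of $e$. The networks $H_1\supseteq\dots\supseteq H_T$ are connected.

### 5.2 Causal Routing

A *causal routing* $f$ specifies, for every $t$ and $v\in V_t$, a unit flow $f_t(v)$ from $v$ to $o$ supported on $H_t$. For $v=o$, this is a circulation.

A *profile* is a sequence $h=(h_t)_{t\le T}$ of functions $h_t:V_t\to\mathbb R$. Each edge $e$ has the profile $f^e$ given by $f^e_t(v)=f_t(v)_e$. We measure profiles by the seminorm

$$\|h\|=\max\Bigl\{\Bigl(\sum_t\operatorname{Var}_{J\sim\rho_t}h_t(J,t)\Bigr)^{1/2},\ \ \lambda\max_t\max_{v,v'\in V_t}|h_t(v)-h_t(v')|\Bigr\}.\tag{4}$$

Lemma 2 and Proposition 1 in the appendix give a causal routing with

$$\|f^e\|\le\kappa u_e\quad\text{for all }e,\qquad \kappa=O(\Lambda^3\ln\Lambda).\tag{5}$$

### 5.3 Throttling Control

CFPacing routes each delivery error as soon as it is observed. Flow on a control edge becomes a future tilt. Flow on a storage edge is a deviation that the campaign carries for the time being.

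**Algorithm 1: CFPacing**

1. Compute $f$ satisfying (5). Set $\Phi_e(0)=0$ for every edge.
2. For $t=1,\dots,T$:
   - For each control edge $e$ of $H_1$ from $(i,t)$ to $(j,t)$, let $\tau_e$ be the first time that $|\Phi_e|>c_t(i,j)/2$, or $\infty$ if this has not happened. Set
   $$\theta_t(i,j)=-\theta_t(j,i)=\Phi_e\bigl(\min\{t-1,\tau_e\}\bigr)\big/c_t(i,j).$$
   Set all other tilts to zero.
   - Receive $S_t$ and choose $J_t$ by two-candidate throttling.
   - With $\pi_t$ from (2), update every edge:
   $$\Phi_e(t)=\Phi_e(t-1)+f^e_t(J_t,t)-\sum_{j=0}^M\pi_t(j)f^e_t(j,t).$$

## 6 Theoretical Results

All proofs are in the appendix.

### 6.1 Main Guarantees

**Theorem 1.** *For every $\Delta$-smooth clairvoyant rule, there is an online policy such that:*

1. *it has exactly the same plan, and*
2. *with probability at least $1-\delta$, it satisfies $|N_j(t)-b_j(t)|\le170\,\Gamma\Delta_j(t)$ simultaneously for all $j\in[M]$ and $t\le T$.*

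This follows from a characterization of the plans that can be delivered smoothly.

**Theorem 2.** *Let $g$ be a plan with risk index $r^*$.*

1. *If a clairvoyant rule with plan $g$ is $a\Delta$-smooth for some schedule and some $a\ge1$, then $a\ge r^*/169$.*
2. *CFPacing with $r=r^*$ has plan $g$. With probability at least $1-\delta$, it satisfies $|N_j(t)-\mu_j(t)|\le\Gamma r^*\Delta_j(t)$ for all $j$ and $t$.*

### 6.2 Consequences

**Corollary 1 (hard budgets).** *Suppose that scores lie in $[0,1]$ and that option $0$ is always available with score $0$. Take any $\Delta$-smooth clairvoyant rule that never exceeds integer budgets $B_j$. Some online policy never exceeds these budgets and has expected regret at most*

$$\mathrm{polylog}(MT)\sum_j\Delta_j(T)$$

*against that rule. Conversely, for any constant integer tolerances $\Delta_j$ and any $T\ge2\sum_j\Delta_j^2$, regret $\frac18\sum_j\Delta_j$ is unavoidable on some instance.*

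**Corollary 2 (changing graphs).** *Let $G_1,\dots,G_T$ be any known sequence of $d$-regular, $k$-edge-connected graphs on $M$ bins. Ball $t$ must be placed at an endpoint of an independent, uniformly random edge of $G_t$. With probability at least $1-\delta$, an online policy keeps all load differences at most $2\Gamma d/k$ throughout the horizon.*

This extends the $(d/k)\,\mathrm{polylog}$ bound of Bansal and Feldheim to graphs that change at every step. For a fixed graph, their bound has a smaller exponent and holds at each time with no dependence on $T$.

**Corollary 3 (samples).** *Suppose that we can only sample the request distributions and run the clairvoyant rule. Then $\mathrm{poly}(M,T,1/\delta)$ samples, runs and arithmetic operations suffice for the following version of Theorem 1. Each law of $(S_t,J_t)$ is matched within total variation distance $\delta$, and the deviation bound grows by a constant factor.*

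### 6.3 Ablative Analysis

We now remove the assumptions one at a time. The last item shows that some widening is necessary even when they all hold.

**Theorem 3.** *In each of the following cases there are arbitrarily large instances with the stated properties.*

1. ***Two campaigns per impression.*** *An option may credit two campaigns at once, and $T=\mathrm{poly}(M)$. A clairvoyant rule is $O(1)$-smooth, but every online policy has $\mathbb E\max_j|N_j(T)-b_j(T)|=\Omega(\sqrt{M/\log M})$.*
2. ***Dependent or unknown arrivals.*** *There is one campaign, and the requests are dependent. A clairvoyant rule always stays within $1/2$ of the schedule. Every online policy with the same expected delivery and score has $\mathbb E(N_1(T)-b_1(T))^2\ge T/16$. The same worst-case bound holds for independent requests with unknown distributions.*
3. ***Shrinking tolerances.*** *There is one campaign, and a clairvoyant rule always finishes exactly on schedule. Every online policy with the same plan has $\mathbb E|N_1(T)-b_1(T)|=\Omega(\sqrt T)$.*
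4. ***All assumptions in force.*** *Here $T=O(M^2)$. A clairvoyant rule is $O(1)$-smooth and has expected maximum deviation $O(\sqrt{\log M})$. Every online policy with the same plan has expected maximum deviation at least $\frac14\log_2M$.*

## 7 Conclusion

For GD allocation with independent requests, the online and clairvoyant trade-offs between smoothness and performance agree up to a polylogarithmic factor in the tolerance. This holds under arbitrary known drift, and one family of cut inequalities describes both trade-offs. The guarantee needs forecasts, and Theorem 3 shows that this cannot be avoided. We have not optimized the exponent in $\Gamma$ or evaluated the policy experimentally. The best exponent remains open, as does the case in which an impression has different costs for different campaigns.

## Appendix: Theoretical Proof

We use Freedman's inequality (1975) in the following form. Suppose that a martingale starts at $0$, has increments bounded by $a$ in absolute value, and has total conditional variance at most $v$. Then

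$$\Pr\Bigl(\max_t|\Phi(t)|\ge x\Bigr)\le2\exp\Bigl(-\frac{x^2}{2v+2ax}\Bigr).\tag{6}$$

### Definition 1

Let $H_1\supseteq\dots\supseteq H_T$ be any connected multigraphs with vertex sets $V_t\ni o$ and positive capacities $u_e$. Let $H_1$ have $n$ vertices and $m$ edges. Put

$$\beta=\log_2(3n),\qquad\gamma=1+\ln\beta,\qquad L=\lceil\log_2(4m\,u_{\max}/u_{\min})\rceil.$$

For $A\subseteq V_s$, let $\operatorname{cap}_s(A)$ be the total capacity of the edges of $H_s$ with exactly one end in $A$. Let $\mathbf 1_A^{\ge s}$ be the profile that is zero at times $t<s$ and is the indicator of $A\cap V_t$ at times $t\ge s$.

A seminorm on profiles is *cut-bounded* if $\|\mathbf 1_A^{\ge s}\|\le\operatorname{cap}_s(A)$ for all $s$ and all $A\subseteq V_s$.

### Lemma 1

*(a) A centered sum $W$ of independent Bernoulli variables with variance $\nu\ge1$ satisfies $\mathbb E|W|\ge\sqrt\nu/2$.*

*(b) If $K\sim\mathrm{Bin}(N,1/2)$ and $U$ is independent of $K$, then $\mathbb E|U+K-N/2|\ge\sqrt N/4$.*

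**Proof.** Hölder's inequality gives $\mathbb E|W|\ge(\mathbb EW^2)^{3/2}/(\mathbb EW^4)^{1/2}$. For (a), use $\mathbb EW^4\le3\nu^2+\nu\le4\nu^2$. For (b), the variable $W=K-N/2$ is symmetric, so $\mathbb E|U+W|\ge\mathbb E|W|$. Now use $\mathbb EW^2=N/4$ and $\mathbb EW^4\le3(N/4)^2$. ∎

### Lemma 2

*If (3) holds, then the seminorm (4) is cut-bounded on the delivery networks.*

**Proof.** The seminorm is unchanged when a constant is added to any $h_t$. By taking complements, we may assume that $o\notin A$. We may also assume that $A\ne\emptyset$. View $A\subseteq V_s$ as the group with $A_t=\{j:(j,t)\in A\}$. Write $\nu$ and $F$ for its noise and flexibility, and $X_D\ge1$ for its slack computed with the tolerances $D$.

We have $\nu\le X_D(F+X_D)$. If $X_D\ge T$, this holds because $\nu\le T$. Otherwise $X_D=rX(A)$, and it is (3). Hence

$$\sqrt\nu\le\frac{F+X_D}{\lambda}+\lambda X_D.$$

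The storage edges leaving $A$ have capacity at least $3\lambda X_D$. By the symmetry of $c_s$, time $s$ contributes at most $1/2$ to $F$. The omitted control edges contribute at most $1/2$ in total. Therefore

$$\operatorname{cap}_s(A)\ge\frac{F-1}{\lambda}+3\lambda X_D\ge\frac{F+X_D}{\lambda}+\lambda X_D\ge\max\{\sqrt\nu,\lambda\}\ge\|\mathbf 1_A^{\ge s}\|.\qquad∎$$

### Lemma 3

*In the setting of Definition 1, let $\ell_e>0$ be edge lengths with $\sum_eu_e\ell_e=2$, and let $d_t$ denote distance in $H_t$. For every $R>0$, the vertices of $V_t$ can be labeled at each time $t$ so that:*

1. *vertices with the same label at time $t$ are within $d_t$-distance $R$;*
2. *once a label has appeared, its class only shrinks;*
3. *each vertex changes its label at most $\beta$ times;*
4. *the cut edges have total capacity at most $48\gamma\beta/R$. An edge is cut if, at some time $t$, it lies in $H_t$ and its ends have different labels.*

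**Proof.** Give each vertex the fixed weight $w(v)=2/n+\sum_{e\ni v}u_e\ell_e$, where the sum is over edges of $H_1$. The total weight is $6$.

Start with a single label. At time $t$, restrict all classes to $V_t$. Then repeat the following step while some class $Q$ contains $x,y$ with $d_t(x,y)>R$.

The balls of radius $R/2$ around $x$ and $y$ are disjoint. Exchanging $x$ and $y$ if necessary, the sets $\mathcal B(\sigma)=\{v\in Q:d_t(x,v)\le\sigma\}$ therefore satisfy

$$z(\sigma):=\log_2\frac{w(Q)}{w(\mathcal B(\sigma))}\in[1,\beta]\qquad\text{for }0\le\sigma\le R/2.$$

Put $\sigma_0=0$ and $\sigma_{i+1}=\sigma_i+R/(2\gamma z(\sigma_i))$. Stop at the first $i$ with $z(\sigma_{i+1})>z(\sigma_i)-1$.

These radii stay in $[0,R/2]$. Indeed, suppose that $\sigma_i\le R/2$ and that we have not stopped before $i$. Then $z(\sigma_{i-a})\ge a+1$ for $0\le a\le i$. It follows that $i+1\le\beta$ and

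$$\sigma_{i+1}\le\frac R{2\gamma}\Bigl(1+\frac12+\dots+\frac1{i+1}\Bigr)\le\frac R2.$$

In particular, the process stops.

At the stopping index, choose $\sigma$ uniformly from $[\sigma_i,\sigma_{i+1})$. An edge of $H_t$ with both ends in $Q$ leaves $\mathcal B(\sigma)$ with probability at most $\ell_e/(\sigma_{i+1}-\sigma_i)$. It can do so only if it has an end in $\mathcal B(\sigma_{i+1})$. So for some $\sigma$, the capacity of these edges is at most

$$\frac{2\gamma}{R}\,z(\sigma_i)\,w(\mathcal B(\sigma_{i+1}))\le\frac{8\gamma}{R}\,z(\sigma)\,w(\mathcal B(\sigma)).$$

Here the stopping rule gives $w(\mathcal B(\sigma_{i+1}))\le2w(\mathcal B(\sigma))$ and $z(\sigma_i)\le z(\sigma)+1\le2z(\sigma)$.

Give $\mathcal B(\sigma)$ a fresh label, and charge $8\gamma z(\sigma)w(v)/R$ to each of its vertices $v$. Each step splits a class, so the repetition ends.

Properties 1 and 2 hold by construction. The weight of the class of $v$ never increases and stays in $[2/n,6]$. It is divided by $2^{z(\sigma)}\ge2$ whenever $v$ is relabeled. The values $z(\sigma)$ charged to $v$ thus sum to at most $\beta$, which proves property 3.

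If an edge is cut at time $t$, its ends were first separated at some time $t'\le t$, when the edge belonged to $H_{t'}$. It was paid for then. Summing the charges proves property 4. ∎

### Proposition 1 (causal routing)

*In the setting of Definition 1, every cut-bounded seminorm admits a causal routing with $\|f^e\|\le\kappa u_e$ for all $e$, where $\kappa=2160\,\gamma\beta^2L$.*

**Proof.** Fix a probability vector $p$ on the edges and put $\ell_e=(p_e+1/m)/u_e$. We first construct a causal routing with

$$\sum_e\ell_e\|f^e\|\le\kappa.\tag{7}$$

*Labels.* Let $R_k=2^k/(2mu_{\max})$ for $0\le k\le L$. Apply Lemma 3 with each $R_k$, using separate labels at each level. All edges are longer than $R_0$, so the classes at level $0$ are singletons. All distances are at most $2/u_{\min}\le R_L$, so we may use a single label at level $L$.

For every label, choose an *anchor* in its last nonempty class. At level $L$, choose $o$. By property 2, the anchor belongs to the class at every time when the class is nonempty.

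*Paths.* A *link* at level $k<L$ is a pair of labels, one at level $k$ and one at level $k+1$, that some vertex holds at the same time. Let $Y(t)$ be the set of vertices holding both at time $t$. Let $\mathbf 1_Y$ be the profile formed by the indicators of these sets.

Let $\tau$ be the **last** time at which $Y(\tau)\ne\emptyset$. In $H_\tau$, the two anchors are joined by a simple path of length at most $R_k+R_{k+1}=3R_k$. Fix this path for the link. Since the networks shrink, the path is present at every time when the link is in use.

Define $f_t(v)$ by concatenating the paths of the $L$ links that $v$ holds at time $t$. This is a walk from $v$ to $o$ in $H_t$. The profile $f^e$ is a signed sum of the profiles $\mathbf 1_Y$ over the links whose paths use $e$. Hence

$$\sum_e\ell_e\|f^e\|\le\sum_{k<L}3R_k\sum_{\text{links }Y\text{ at level }k}\|\mathbf 1_Y\|.\tag{8}$$

*Cost of a link.* Let $s$ be the first time at which $Y(s)\ne\emptyset$. From then on, $Y(t)$ only shrinks. For $t>s$, put $Y^-(t)=(Y(t-1)\cap V_t)\setminus Y(t)$. Then

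$$\mathbf 1_Y=\mathbf 1_{Y(s)}^{\ge s}-\sum_{t>s}\mathbf 1_{Y^-(t)}^{\ge t},$$

and cut-boundedness gives

$$\|\mathbf 1_Y\|\le\operatorname{cap}_s(Y(s))+\sum_{t>s}\operatorname{cap}_t(Y^-(t)).\tag{9}$$

Every edge counted in (9) is cut at level $k$ or $k+1$. This is clear for the first term. For the other terms, take an edge of $H_t$ joining $v\in Y^-(t)$ to $v'\notin Y^-(t)$. Either $v'\notin Y(t-1)$ or $v'\in Y(t)$. Its ends thus hold different pairs of labels at time $t-1$ or at time $t$.

A vertex changes its pair of labels at most $2\beta$ times. Across all links at level $k$, it therefore belongs to at most $2\beta+1$ of the sets $Y(s)$ and at most $2\beta$ of the sets $Y^-(t)$. So each edge is counted at most $2(4\beta+1)\le10\beta$ times. By property 4,

$$\sum_{\text{links }Y\text{ at level }k}\|\mathbf 1_Y\|\le10\beta\cdot48\gamma\beta\Bigl(\frac1{R_k}+\frac1{2R_k}\Bigr)=\frac{720\gamma\beta^2}{R_k}.$$

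Together with (8), this proves (7).

*Minimax.* The constructed routings belong to a finite family, since all their walks have at most $Ln$ edges. By (7), for every $p$ some member satisfies $\sum_ep_e\|f^e\|/u_e\le\kappa$. The minimax theorem gives a distribution on the family with $\mathbb E\|f^e\|\le\kappa u_e$ for all $e$. Its average is a causal routing, and convexity of the seminorm finishes the proof. ∎

### Proposition 2

*Let the pairs $(I_t,I'_t)$ be independent across time, with arbitrary symmetric laws $c_t$ satisfying (3). Then the tilts of Algorithm 1 lie in $[-1,1]$ and have mean zero. With probability at least $1-\delta$, we have $|N_j(t)-\mu_j(t)|\le\Gamma r\Delta_j(t)$ for all $j$ and $t$.*

**Proof.** *Parameters.* The delivery network has $n=MT+1$, $m\le2TM^2$ and $u_{\max}/u_{\min}\le6\lambda^2T^2M^2$. Lemma 2 and Proposition 1 give (5) with $\kappa\le C'(1+\ln C)\Lambda^3\ln\Lambda$, where $C'$ is absolute. We can thus fix $C$ so that

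$$\lambda\ge\kappa\sqrt{20\ln(2m/\delta)}\ge2\kappa.\tag{10}$$

*Valid tilts.* Suppose that the tilts before time $t$ lie in $[-1,1]$. Then $\pi_s$ is a probability vector for each $s<t$. By (4) and (5), each increment of $\Phi_e$ so far has absolute value at most $\kappa u_e/\lambda$. For a control edge from $(i,t)$ to $(j,t)$, this bound is $\kappa c_t(i,j)/\lambda^2\le c_t(i,j)/2$. The stopped process therefore has absolute value at most $c_t(i,j)$, and $|\theta_t(i,j)|\le1$. By induction, all tilts are valid.

By (2), each $\Phi_e$ is a martingale. Each tilt is a multiple of a martingale stopped at a bounded time, so its mean is zero.

*Concentration.* Since $\pi_t\le2\rho_t$, the variance of any function under $\pi_t$ is at most twice its variance under $\rho_t$. The total conditional variance of $\Phi_e$ is thus at most $2\kappa^2u_e^2$. By (6) and (10),

$$\Pr\Bigl(\max_t|\Phi_e(t)|\ge\frac{\lambda u_e}2\Bigr)\le2\exp\Bigl(-\frac{\lambda^2/4}{4\kappa^2+\kappa}\Bigr)\le\frac\delta m.$$

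With probability at least $1-\delta$, none of these $m$ events occurs. We work on this event from now on.

Consider a control edge $e$ from $(i,t)$ to $(j,t)$. Since $\lambda u_e/2=c_t(i,j)/2$, it is never stopped. It does not belong to $H_s$ for $s\ge t$, so

$$\Phi_e(T)=\Phi_e(t-1)=c_t(i,j)\,\theta_t(i,j).$$

*Conservation.* The final flow is

$$\Phi(T)=\sum_t\sum_{j=0}^M\bigl(\mathbf 1[J_t=j]-\pi_t(j)\bigr)f_t(j,t).$$

Its net outflow at $(j,t)$, for $j\in[M]$, is $\mathbf 1[J_t=j]-\pi_t(j)$. Let $Z_j(t)$ be its value on the storage edge from $(j,t)$ to $(j,t+1)$, and put $Z_j(0)=0$. Then

$$Z_j(t)-Z_j(t-1)-\sum_ic_t(i,j)\theta_t(i,j)=\mathbf 1[J_t=j]-\pi_t(j).$$

Substituting (2) gives $Z_j(t)-Z_j(t-1)=\mathbf 1[J_t=j]-\rho_t(j)$. Hence $Z_j(t)=N_j(t)-\mu_j(t)$. Finally, $|Z_j(t)|\le\frac\lambda2\cdot3\lambda D_j(t)\le\Gamma r\Delta_j(t)$. ∎

### Proposition 3

*The plan of a $\Delta$-smooth clairvoyant rule satisfies $\nu(A)\le169\,X(A)(F(A)+X(A))$ for every group $A$.*

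**Proof.** By (1), $|\mu_j(t)-b_j(t)|\le\Delta_j(t)$. Hence $\mathbb E|N_j(t)-\mu_j(t)|\le2\Delta_j(t)$.

Fix a nonempty group $A$, so that $X(A)\ge1$. Let $W=\sum_t\bigl(\mathbf 1[J_t\in A_t]-\rho_t(A_t)\bigr)$. A maximal interval $[s,t]$ during which $j$ belongs to the group contributes

$$\bigl(N_j(t)-\mu_j(t)\bigr)-\bigl(N_j(s-1)-\mu_j(s-1)\bigr)$$

to $W$. Since the tolerances are nondecreasing, this has mean absolute value at most $4\Delta_j(t)$. Thus $\mathbb E|W|\le4X(A)$.

Draw $I_t$ from $g_t(\cdot\mid S_t)$ with fresh randomness, and define $W'$ as $W$ with $I_t$ in place of $J_t$. The $I_t$ are independent, so $W'$ is a centered sum of independent Bernoulli variables with variance $\nu(A)$.

Given $S_t$, the variables $I_t$ and $J_t$ are independent and have the same law. The pair $(I_t,J_t)$ therefore has law $c_t$, which gives $\mathbb E|W-W'|\le2F(A)$. By Lemma 1(a),

$$\sqrt{\nu(A)}\le8X(A)+4F(A).\tag{11}$$

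When $\nu(A)<1$, this inequality follows from $X(A)\ge1$ instead.

Now write $X=X(A)$, and split the horizon into intervals, closing an interval as soon as its flexibility reaches $X$. There are at most $F(A)/X+1$ intervals. One time step contributes $\mathbb E[g_t(A_t\mid S_t)(1-g_t(A_t\mid S_t))]\le1/4$, so each interval has flexibility at most $5X/4$.

Restrict $A$ to one interval by making it empty elsewhere. Each remaining membership interval ends no later than it did before, so the restricted group has slack at most $X$. By (11), its noise is at most $(13X)^2$. Noise adds over the intervals, and so $\nu(A)\le169X^2(F(A)/X+1)$. ∎

### Proof of Theorems 1 and 2

Proposition 3, applied with tolerances $a\Delta$, shows that (3) holds with $r=169a$. This is part 1 of Theorem 2.

For part 2, Proposition 2 gives the deviation bound. The tilts at time $t$ have mean zero and are independent of $(S_t,I_t,I'_t)$. Given this triple, each of the two candidates is therefore selected with probability exactly $1/2$. Hence $\Pr(J_t=j\mid S_t)=g_t(j\mid S_t)$.

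Theorem 1 follows because $r^*\le169$ and $|\mu_j(t)-b_j(t)|\le\Delta_j(t)$. ∎

### Proof of Corollary 1

Run CFPacing with $\delta=1/(2T)$. Serve option $0$ whenever it selects an exhausted campaign, but update the controller as if its selection had been served. Since $\mu_j(T)\le B_j$, the expected number of discarded impressions is at most $169\,\Gamma\sum_j\Delta_j(T)+1$.

For the lower bound, give each campaign its own block of requests, and put $q=\Delta_j^2$. The block has $q$ requests of score $1/2$, followed by $q$ requests with independent uniform scores in $\{0,1\}$. The budget is $q$, and the schedule advances by $1/2$ per request in the block. Any remaining requests are eligible for no campaign.

Let $K$ be the number of scores equal to $1$. The clairvoyant takes those requests and $q-K$ early ones. After $s$ early requests, its count is $s(q-K)/q$ rounded to the nearest integer. In the second half, its deviation is minus the centered sum of the remaining scores. Its mean absolute deviation is therefore always at most $\sqrt q/2+1/2\le\Delta_j$.

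An online policy that takes $U$ early requests earns at most $U/2+\min\{K,q-U\}$. This is $|U+K-q|/2$ less than the clairvoyant earns. By Lemma 1(b), the expected loss is at least $\Delta_j/8$. ∎

### Proof of Corollary 2

Take $\Delta\equiv1$, and let $c_t$ be uniform on the ordered adjacent pairs of $G_t$. Then $\rho_t$ is uniform on $[M]$. For a group $A$, let $a=\max_t|A_t|$, and let $\tau$ count the times with $A_t\notin\{\emptyset,[M]\}$. We have

$$\nu(A)\le\frac{\tau a}{M},\qquad F(A)\ge\frac{\tau k}{Md},\qquad X(A)\ge a.$$

So (3) holds with $r=d/k$, and Proposition 2 applies. ∎

### Proof of Corollary 3

Put $\varepsilon=\delta/3$. Let $\hat c_t$ be the symmetrized empirical law of $N$ simulated candidate pairs. Its expected total variation distance from $c_t$ is at most $(M+1)/\sqrt N$. For polynomial $N$, Markov's inequality shows that these distances sum to at most $\varepsilon$ with probability at least $1-\varepsilon$.

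On this event, every $\nu(A)$, $F(A)$ and $\mu_j(t)$ changes by at most $1$. Hence $\hat c$ satisfies (3) with $r=338$.

Run the controller designed for $\hat c$ and failure probability $\varepsilon$ on the real candidate pairs. The proof that its tilts lie in $[-1,1]$ holds for every input sequence. If the sampling event fails, clip the tilts to this interval.

On the sampling event, the real pairs can be coupled with pairs drawn from $\hat c$ so that all agree with probability at least $1-\varepsilon$. Each tilt then has mean at most $2\varepsilon$ in absolute value. Overall, the total variation error is at most $2\varepsilon$, and the deviation bound fails with probability at most $3\varepsilon$.

It remains to compute the routing. The construction proving (7) takes polynomial time, and its output satisfies $\|f^e\|/u_e\le m\kappa$. The multiplicative weights algorithm solves a game with $m$ strategies and payoffs in $[0,P]$ to additive error $\eta$ using $O(P^2\eta^{-2}\log m)$ opponent responses (Freund and Schapire 1999). With $P=m\kappa$ and $\eta=\kappa$, the average of our responses satisfies (5) with $2\kappa$ in place of $\kappa$. This changes only $C$. ∎

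### Proof of Theorem 3

**Part 1.** Each request now carries a menu of options, one of which must be chosen. An option is a set of at most two campaigns, and each of them receives one impression.

*Steps.* For two options $P,P'$, let $a=\mathbf 1_P-\mathbf 1_{P'}$. A *step along $a$* consists of two requests, each advancing the schedule by $(\mathbf 1_P+\mathbf 1_{P'})/2$. In a *free* step, both menus are $\{P,P'\}$. In a *forced* step, each menu is independently $\{P\}$ or $\{P'\}$ with equal probability. A step changes the deviation vector by $-a$, $0$ or $a$.

*Instance.* Let $q=2^d$. The campaigns are the pairs $(l,x)$ with $0\le l\le d$ and $x\in\{0,1\}^d$, so $M=q(d+1)$. Write $\mathbf e_{l,x}$ for the unit vectors. At level $l\ge1$, let $x^0$ and $x^1$ denote $x$ with its $l$-th bit set to $0$ and to $1$. Define the *gates* of the Walsh–Hadamard transform,

$$a_{l,x}=\mathbf e_{l,x}-\mathbf e_{l-1,x^0}-(-1)^{x_l}\mathbf e_{l-1,x^1}.$$

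Each gate is a difference of two options, and each campaign occurs in at most three gates.

There is one phase for each $k\in\{0,1\}^d$. It has $q^2$ free steps along $\mathbf e_{0,k}$, followed by $q^2$ forced steps along $\mathbf e_{0,k}$. After each of these steps, we insert one free step along every gate.

*Clairvoyant.* We have the identity

$$\mathbf e_{l-1,x}+\tfrac12\bigl(a_{l,x^0}+(-1)^{x_l}a_{l,x^1}\bigr)=\tfrac12\bigl(\mathbf e_{l,x^0}+(-1)^{x_l}\mathbf e_{l,x^1}\bigr).$$

Apply it level by level, starting from $\mathbf e_{0,k}$. Each gate is used at most once, so there are coefficients $|\alpha_a|\le1/2$ with

$$\mathbf e_{0,k}+\sum_a\alpha_a\,a=\frac1q\sum_x\pm\mathbf e_{d,x}.\tag{12}$$

Let $y$ be the net movement along $\mathbf e_{0,k}$ so far in the phase. In the first half, the clairvoyant moves $y$ monotonically to minus the total forced movement. It keeps the net movement along each gate $a$ at $\lfloor\alpha_ay\rfloor$, which needs at most one unit per step.

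By (12), every deviation is at most $|y|/q+O(1)$, and $\mathbb E|y|\le q$ throughout. All deviations vanish at the end of the phase. The rule is thus $O(1)$-smooth.

*Online policy.* Let $U_k$ be its net movement along $\mathbf e_{0,k}$ in phase $k$. Lemma 1(b) gives $\mathbb E|U_k|\ge q/4$.

Choose $p_{0,k}\in\{\pm1\}$ with $p_{0,k}U_k=|U_k|$. Extend $p$ level by level so that it is orthogonal to every gate. Level $l$ of $p$ then has squared Euclidean norm $2^lq$, so $\|p\|_1\le\sum_lq\,2^{l/2}\le4q^{3/2}$.

The final deviation vector $Z$ satisfies $\langle p,Z\rangle=\sum_k|U_k|$. Therefore $\mathbb E\|Z\|_\infty\ge\sqrt q/16$.

**Part 2.** Let $T$ be even and $b_1(t)=t/2$. Let the scores be $v_t=\frac12+\frac1{2T}\sum_{s\le t}\epsilon_s$, where the $\epsilon_s$ are independent uniform signs. The clairvoyant takes the better request of each consecutive pair. It delivers $T/2$ impressions and earns $T/4+1/8$ in expectation.

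For an online policy, put $x_t=\mathbf 1[J_t=1]$ and $Z=\sum_t(x_t-1/2)$. Since $v_t$ is a martingale, its expected score is $T/4+\mathbb E[v_TZ]$. Matching the clairvoyant requires $\mathbb EZ=0$ and $\mathbb E[(v_T-1/2)Z]=1/8$. As $\operatorname{Var}v_T=1/(4T)$, the Cauchy–Schwarz inequality gives $\mathbb EZ^2\ge T/16$.

Each fixed sign sequence is a deterministic instance, and hence an independent one. A policy without forecasts that matched the clairvoyant on all these instances would match it on their mixture. It would then have $\mathbb EZ^2\ge T/16$ on at least one of them.

**Part 3.** Use one block from the proof of Corollary 1, with $T=2q$. The clairvoyant finishes exactly on schedule. A policy with the same plan must take every score $1$ and no score $0$. Its final deviation is $U+K-q$, and Lemma 1(b) applies.

**Part 4.** Let the $M=2^d$ campaigns be the leaves of a complete binary tree. Process the internal nodes from the top down. At a node whose two halves have $q$ leaves each, first send $q^2$ requests eligible for both halves. Then send $q^2$ requests, each eligible for one half chosen independently and uniformly. Every request advances the schedule of each leaf of the node by $1/(2q)$.

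Suppose that $K$ of the later requests belong to the left half. The clairvoyant gives that half $q^2-K$ of the early requests, evenly spaced, and gives the rest to the right half. It uses round robin within each half. Every leaf is on schedule when the node is finished.

In between, each deviation is at most $2+|W|/q$, where $W$ is a centered sum of at most $q^2$ fair Bernoulli variables. This gives $O(1)$-smoothness. Hoeffding's inequality and a union bound give expected maximum deviation $O(\sqrt{\log M})$.

An online policy with the same plan serves every request to an eligible campaign. Processing a node or its descendants therefore preserves the mean deviation $\bar Z$ of that node's leaves. After the node is processed, its halves have mean deviations $\bar Z\pm(U+K-q^2/2)/q$, where $U$ is determined before the later requests arrive. By Lemma 1(b), the larger mean exceeds $\bar Z$ by at least $1/4$ in conditional expectation. Following the larger half from the root leads to a leaf with expected final deviation at least $d/4$. ∎
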